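\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Minimax Population Size Estimation in Conditional Log-Linear Models: A Set-Cover Law for Many Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We show that a set cover problem governs how accurately a closed population can be counted from $K$ capture-recapture lists whose log-linear coefficients vary nonparametrically with $d$ covariates. Give each term of the model a cost equal to its H\"older smoothness, and let $\kappa$ be the least total cost of terms that together involve every list. Suppose that $K$ is fixed, the coefficients are bounded and have positive smoothness, and the covariate density is bounded above and below on a cube but is otherwise arbitrary. Suppose also that the model is hierarchical, has no $K$-way interaction, and has interactions at least as smooth as the terms they contain. Then the minimax relative error for the population size $n$ is $n^{-\min\{1/2,\,\kappa/d\}+o(1)}$. Root-$n$ inference is possible if $\kappa>d/2$ and impossible if $\kappa<d/2$. For a graphical model with common smoothness $s$, $\kappa$ is $s$ times the clique cover number, so enough sparsely dependent lists overcome any fixed dimension. One estimator attains the optimal exponent in all these models, without knowing the model or the smoothness. We also find, up to constants, the minimax risk given uniform error bounds for preliminary coefficient estimates, and the error that bounded unrecorded heterogeneity makes unavoidable in hierarchical models. Both involve a product over a cover.
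\end{abstract}

\section{Introduction}

Multiple systems estimation infers how many individuals were missed by all of several overlapping lists. Two difficulties recur in its applications to epidemiology, official statistics and human rights. The lists depend on one another, and individuals differ in how easily they are recorded. Log-linear models \citep{fienberg} are the usual response to the first difficulty, and covariate adjustment \citep{sekar} is the usual response to the second.

\citet{drk} combine the two. They let every log-linear coefficient be a function of covariates, and identify the population size from one vanishing interaction among the units missed by the remaining lists. Their one-step estimator has a quadratic remainder, so it supports root-$n$ inference when the nuisance functions are learned faster than $n^{-1/4}$. For $s$-smooth functions of $d$ covariates this asks for $s>d/2$, however many lists are available. A basic question therefore remains: how much protection against heterogeneity do additional lists provide? A useful answer must allow for two facts. Analysts often believe that many interactions are absent without knowing which ones, and some heterogeneity is never recorded.

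Our answer rests on a simple mechanism. Unresolved variation in the coefficients of sets of lists $A_1,\dots,A_r$ can imitate an interaction among the lists in $A_1\cup\dots\cup A_r$. The size of this spurious interaction is the \emph{product} of the sizes of the variations. To mislead every estimator, heterogeneity must imitate an interaction on every set of lists. The statistical difficulty is thus set by the cheapest cover of the set that is hardest to cover.

\subsection{Contributions}

Throughout, the number of lists is fixed and the log-linear coefficients are bounded. We obtain four results.

\begin{itemize}
\item \emph{The minimax exponent.} Let the covariate density be bounded above and below on a cube. Consider any hierarchical model without the $K$-way interaction whose H\"older smoothness is positive and does not decrease from a term to the interactions containing it. The minimax relative error is $n^{-\min\{1/2,\kappa/d\}+o(1)}$, where $\kappa$ is the least total smoothness of terms covering the lists. A parallel formula holds for non-hierarchical models with a common smoothness and at least one absent term (Corollary~\ref{cor:rate}).

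\item \emph{No model selection is needed.} One estimator attains this exponent in all the hierarchical models above. When $\kappa>d/2$, it comes with uniformly valid asymptotic confidence intervals (Theorems~\ref{thm:upper} and~\ref{thm:ci}).

\item \emph{Black-box nuisance estimates.} Under the same density bounds, suppose that each coefficient is known up to a given uniform error. We determine the minimax risk up to constants for every configuration of errors in $[0,1]$ (Theorem~\ref{thm:box}).

\item \emph{Unrecorded heterogeneity.} Suppose that unrecorded traits move the coefficients by bounded amounts that do not increase from a term to the interactions containing it, around a model with no $K$-way interaction. Then Fienberg's formula on all $K$ lists has the smallest worst-case error of any method, up to a constant depending on $K$ and the coefficient bound (Theorem~\ref{thm:hidden}).
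\end{itemize}

\paragraph{Paper outline} Section 2 fixes notation and reviews earlier work. Section 3 introduces covers. Section 4 gives the lower bound and the estimators. Section 5 treats unrecorded heterogeneity, Section 6 treats confidence intervals, and Section 7 concludes. Proofs are in the Appendix.

\section{Problem Setup}

A population consists of $n$ independent copies of $(X,Y)\sim\PP$. Here $X$ is a covariate vector and $Y\subseteq[K]=\{1,\dots,K\}$ is the set of lists that record the unit. We see only the $N$ units with $Y\ne\emptyset$. Given $N$, they are independent draws from $\QQ=\PP(\cdot\mid Y\neq\emptyset)$. Write $\psi=\PP(Y\ne\emptyset)$ and $q_y(x)=\QQ(Y=y\mid X=x)$.

The letters $A$, $A'$ and $S$ always denote \emph{nonempty} subsets of $[K]$. Positive profile probabilities have a unique expansion
\begin{equation}\label{eq:loglin}
p_y(x)=\PP(Y=y\mid X=x)=p_\emptyset(x)\exp\Big\{\sum_{A\subseteq y}\alpha_A(x)\Big\}.
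\end{equation}
The coefficient $\alpha_S$ is the highest-order interaction of the lists in $S$ among units missed by the other lists. \citet{drk} assume that $\alpha_S\equiv0$ for a chosen $S$. In that case $\psi^{-1}$ equals
\begin{equation}\label{eq:Psi}
\Psi_S(\QQ)=1+\E_\QQ\prod_{\emptyset\ne y\subseteq S}q_y(X)^{(-1)^{|y|+1}} .
\end{equation}
Their uncentered influence function, extended by zero to unobserved units, is
\begin{equation}\label{eq:H}
H_S(x,y)=\one(y\ne\emptyset)+\one(\emptyset\ne y\subseteq S)\,(-1)^{|y|+1}v_y(x),\qquad v_y=p_\emptyset/p_y .
\end{equation}

We describe a model and its smoothness by a single vector $\bm s=(s_A)$ with entries in $[0,\infty]$. Fix $M\ge2$. Let $\cP(\bm s)$ be the class of laws under which $X$ has a density $f:[0,1]^d\to[1/M,M]$ and, for each $A$,
\begin{itemize}
\item $\alpha_A\equiv0$ if $s_A=\infty$, in which case the term is \emph{absent};
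\item $\alpha_A$ has H\"older norm of order $s_A$ at most $M$ if $0<s_A<\infty$;
\item $|\alpha_A|\le M$ if $s_A=0$.
\end{itemize}
The H\"older norm of order $s$ bounds the derivatives up to order $\lceil s\rceil-1$ and the H\"older constant, with exponent $s-\lceil s\rceil+1$, of the highest ones. The minimax relative error over a class $\cP$, for populations of size about $\nu$, is
\[
\cR_\nu(\cP)=\inf_{\widehat n}\ \sup_{\nu\le n\le2\nu}\ \sup_{\PP\in\cP}\ \E\Big|\frac{\widehat n}{n}-1\Big| .
\]
Estimators may be randomized. Constants $c,C>0$ may change from line to line. They depend only on $K$, $d$, $M$ and, where it appears, $\bm s$.

\subsection{Earlier approaches to heterogeneity}

Log-linear models with smoothly varying coefficients were fitted by \citet{zwane} and \citet{kurtz}. Influence function methods were developed by \citet{you}, \citet{das} and \citet{drk}, and extended to missing covariates by \citet{drkj}. The optimality theory in this line of work concerns first-order efficiency bounds. \citet[Remark 7 of the arXiv version]{das} leave open the use of several conditionally independent pairs of lists. We know of no earlier result that expresses the minimax rate in terms of the dependence structure of the lists.

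It is well known that latent heterogeneity induces interactions \citep{darroch,binette}. \citet{heijden} give graphical conditions under which omitting a covariate leaves the estimate unchanged. Section 5 adds matching upper and lower bounds on the damage when the omission does matter.

Our tools have precedents elsewhere. The threshold $s=d/4$ for second-order functionals is familiar from \citet{robins08,robins09}. Higher-order orthogonal scores are studied by \citet{mackey} and \citet{bonhomme}. The closest precedent for our bias formula is \citet{lipkovitz}, who constructs an inclusion-exclusion score for difference-in-differences designs whose bias is a product of many nuisance errors. We use undersmoothing with separate folds as in \citet{newey}, Taylor expansions estimated on independent subsamples as in \citet{koltchinskii}, and the structure-agnostic framework of \citet{bkw}. The lower bounds use moment matching for Poisson mixtures \citep{wu}. That a rough covariate density can slow estimation is known for other targets \citep{aronow,hou,park}. What we add is the cover formula, its optimality, and adaptation to an unknown model.

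\section{Covers of a Set of Lists}

A \emph{cover} of $B\subseteq[K]$ is a family $\cC$ of distinct nonempty subsets of $B$ whose union is $B$. The empty family is the only cover of $\emptyset$. For numbers $u_A$, radii $\delta_A\in[0,1]$ and smoothness indices $s_A$, define
\[
g_B(u)=\sum_{\cC}\prod_{A\in\cC}u_A,\qquad
W_B(\delta)=\max_{\cC}\prod_{A\in\cC}\delta_A,\qquad
\kappa(B)=\min_{\cC}\sum_{A\in\cC}s_A ,
\]
where $\cC$ ranges over the covers of $B$. The hardest set to cover gives
\[
W^*(\delta)=\min_S W_S(\delta),\qquad \kappa^*=\max_S\kappa(S).
\]
If $\delta_A=h^{s_A}$ with $0<h<1$, then $W_B(\delta)=h^{\kappa(B)}$.

The first half of the next proposition drives our upper bounds, and the second half drives our lower bounds.

\begin{proposition}\label{prop:cover}\textbf{(Cover Identity and Its Dual)}
\begin{enumerate}
\item[(i)] For all $u$ and $B$,
\begin{equation}\label{eq:cover}
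\sum_{y\subseteq B}(-1)^{|B|-|y|}\prod_{A\subseteq y}(1+u_A)=g_B(u).
\end{equation}
\item[(ii)] Let $\xi=(\xi_A)$ be independent uniform signs. There is a function $a_\delta(\xi)\in[-1,1]$, measurable in $\delta$, such that for all $y\subseteq[K]$,
\begin{equation}\label{eq:dual}
\E\Big[a_\delta(\xi)\prod_{A\subseteq y}(1+\delta_A\xi_A)\Big]=2^{-K}\,W^*(\delta)\,\one(y=\emptyset).
\end{equation}
\end{enumerate}
\end{proposition}

Part (ii) says that reweighting a heterogeneous population can change the unobserved cell by a relative amount of order $W^*(\delta)$ and leave every observed cell unchanged.

Part (i) gives the exact bias of a one-step estimator. Take working coefficients $\bar\alpha_A$, and let $\bar H_S$ be \eqref{eq:H} with $v_y$ replaced by $\bar v_y=\exp(-\sum_{A\subseteq y}\bar\alpha_A)$. Then $\bar H_S-1=-\sum_{y\subseteq S}(-1)^{|y|}\one(Y=y)\bar v_y(X)$, so
\begin{equation}\label{eq:bias}
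\E_\PP\bar H_S-1=(-1)^{|S|+1}\,\E_\PP\big[p_\emptyset(X)\,g_S(u(X))\big],\qquad u_A=e^{\alpha_A-\bar\alpha_A}-1 .
\end{equation}
If only $u_S$ vanishes, the bias is quadratic. If the lists are conditionally independent and the working model says so, then $g_{[K]}(u)=\prod_ku_{\{k\}}$. The bias is then a product of $K$ errors.

\section{Minimax Nonparametric Estimation}

\subsection{Lower bound}

We begin with a benchmark that holds for every log-linear model.

\begin{theorem}\label{thm:lower}
For every $\bm s$ and all sufficiently large $\nu$,
\[
\cR_\nu(\cP(\bm s))\ \ge\ c\Big(\nu^{-1/2}+\nu^{-\kappa^*/d}\,e^{-C\sqrt{\log\nu}}\Big).
\]
\end{theorem}

\subsection{An adaptive estimator}

Inserting ordinary regression estimates in \eqref{eq:bias} does not yield this bound. Their noise enters the product, and setting terms to zero requires knowing the model. We instead fit \emph{all} terms below $S$ on very small cubes. The fitting equations are chosen so that the error in each term is itself a product over a cover. We then remove the bias caused by noise.

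Fix $S$. For $N\ge3$ put
\[
D=\lfloor d/2\rfloor,\qquad R=\lceil\log N\rceil,\qquad h^{-1}=\big\lceil(N/\log^3N)^{1/d}\big\rceil .
\]
Partition $[0,1]^d$ into cubes $I$ of side $h$. On a given cube, let $t=t(x)\in[0,1]^d$ be the rescaled coordinate, and write $\langle g\rangle=h^{-d}\int_Ig(x)\,dx$. For $B\subseteq S$ let
\[
\mu_B(x)=f(x)\,p_{S\setminus B}(x)/\psi .
\]
Thus $B$ names the lists of $S$ that \emph{missed} the unit. For $B\ne S$, $\mu_B$ is a sub-density of the observed law $\QQ$. The unobserved cell is $\mu_S$, and $\psi^{-1}=1+\int\mu_S$.

\paragraph{Step 1: local weights.} On each cube define polynomials $w_A$ in $t$ of degree at most $D$, for $A\subsetneq S$, in order of increasing $|A|$, by
\begin{equation}\label{eq:fit}
\Big\langle t^\beta\sum_{B\subseteq A}(-1)^{|A|-|B|}\mu_B\prod_{A'\subseteq B}w_{A'}\Big\rangle=0\qquad\text{for all }|\beta|\le D .
\end{equation}
This is a square linear system for the coefficients of $w_A$. The solutions are rational functions of the moment vector
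\[
m=\big(\langle t^\beta\mu_B\rangle:\ B\subsetneq S,\ |\beta|\le2^{|S|}D\big).
\]
Write them as $w_A(x;m)$. For $\emptyset\neq y\subseteq S$ put
\[
V_y(x;m)=\prod_{A\subsetneq S:\ A\cap y\ne\emptyset}w_A(x;m)^{-1}.
\]

\paragraph{Step 2: nearly unbiased weights.} Split the observed units into two halves. From one half take disjoint folds $0,1,\dots,R$, whose sizes are independent Poisson variables with means $\ell_0=N/8$ and $\ell_1=\dots=\ell_R=N/(8R)$. On each cube, let $\widehat m^{(j)}$ have entries
\[
\frac1{\ell_jh^d}\sum_{i\in\text{fold }j}\one(X_i\in I,\ Y_i=S\setminus B)\,t(X_i)^\beta .
\]
With $\Delta_j=\widehat m^{(j)}-\widehat m^{(0)}$, and derivatives taken in $m$, set
\begin{equation}\label{eq:taylor}
\widehat v_y(x)=\sum_{k=0}^R\frac1{k!}\nabla^kV_y(x;\widehat m^{(0)})[\Delta_1,\dots,\Delta_k].
\end{equation}

\paragraph{Step 3: one-step estimate.} For each unit $i$ in the other half, let $\widehat H_i$ be $H_S(X_i,Y_i)$ with $\widehat v_y$ in place of $v_y$. Exchange the halves and repeat. The estimator $\widehat n_S$ is $\sum_i\widehat H_i$, projected onto $[N,N^2]$. If $N<3$, if the folds cannot be filled, or if an expression is undefined, set every $\widehat H_i=1$.

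\medskip
The construction uses neither $\bm s$ nor $M$.

\begin{theorem}\label{thm:upper}
Suppose that $s_S=\infty$ and that $s_A>0$ for all $A\subseteq S$. Then for all $n\ge3$ and $\PP\in\cP(\bm s)$,
\begin{equation}\label{eq:linear}
\frac1n\,\E\Big|\widehat n_S-\sum_{i=1}^nH_S(X_i,Y_i)\Big|\le C\Big\{\Big(\frac{\log^3n}{n}\Big)^{\kappa(S)/d}+\frac1{\sqrt{n\log n}}\Big\}.
\end{equation}
In particular, $\E|\widehat n_S/n-1|\le C\{n^{-1/2}+(\log^3n/n)^{\kappa(S)/d}\}$.
\end{theorem}

Call $\bm s$ \emph{hierarchical} if $s_{[K]}=\infty$ and $0<s_A\le s_{A'}$ whenever $A\subseteq A'$. This includes the usual requirement that every interaction containing an absent term is absent. Combining the two theorems gives our main result.

\begin{corollary}\label{cor:rate}\textbf{(Minimax Exponent)}
Suppose that some $S$ satisfies the assumptions of Theorem~\ref{thm:upper} and has $\kappa(S)=\kappa^*$. Then
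\[
\cR_\nu(\cP(\bm s))=\nu^{-\min\{1/2,\ \kappa^*/d\}+o(1)},
\]
and $\widehat n_S$ attains this exponent. Moreover $\cR_\nu\asymp\nu^{-1/2}$ if $\kappa^*>d/2$, while $\sqrt\nu\,\cR_\nu\to\infty$ if $\kappa^*<d/2$. Such a set exists in both of the following cases.
\begin{enumerate}
\item[(a)] The vector $\bm s$ is hierarchical. Here $S=[K]$ works, so the same estimator $\widehat n_{[K]}$ attains the minimax exponent for every hierarchical $\bm s$.
\item[(b)] At least one term is absent, and all other terms have the same positive smoothness.
\end{enumerate}
\end{corollary}

When the terms that are present share a smoothness $s$, we have $\kappa^*=rs$ for a cover number $r$. The root-$n$ threshold is then $s=d/(2r)$.

\begin{center}
\begin{tabular}{ll}
\hline
Model for the lists given $X$ & $r$\\
\hline
One absent interaction \citep{drk} & $2$\\
All terms involving at most $k<K$ lists & $\lceil K/k\rceil$\\
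Graphical model on a non-complete graph & clique cover number\\
Independent lists & $K$\\
\hline
\end{tabular}
\end{center}

For example, take seven lists and Lipschitz coefficients. The $n^{-1/4}$ condition covers only $d=1$. With one absent interaction, Theorem~\ref{thm:upper} gives the root-$n$ rate for $d\le3$. If all 21 pairwise interactions may be present but no higher ones, it gives that rate for $d\le7$. With independent lists it does so for $d\le13$. More generally, a dependence graph of maximum degree $k$ has $r\ge K/(k+1)$, so enough lists overcome any fixed $d$ and $s>0$. For independent lists of unequal smoothness, $\kappa^*=\sum_ks_{\{k\}}$: smoothness adds across lists.

\begin{remark}
\citet{drk} favor a small $S$, which avoids rare profiles. Theorem~\ref{thm:upper} shows the benefit of a large $S$, which is harder to cover. Our constants depend on $K$ and on the positivity implied by $M$, so their concern remains important in finite samples.
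\end{remark}

\subsection{Black-box nuisance estimates}

Smoothness may be an unsuitable description of coefficients fitted by machine learning. Treat the fits $\bar\alpha_A$ as fixed functions, as they would be given an independent training sample. Let $\cP(\bar\alpha,\delta)$ contain the laws with covariate density $f:[0,1]^d\to[1/M,M]$ and $\|\alpha_A-\bar\alpha_A\|_\infty\le\delta_A$ for all $A$. A term known to be absent has $\bar\alpha_A=0$ and $\delta_A=0$.

\begin{theorem}\label{thm:box}
For all measurable $\bar\alpha_A$ bounded by $M$, all radii $\delta_A\in[0,1]$ and all $\nu\ge C$,
\[
c\big\{\nu^{-1/2}+W^*(\delta)\big\}\le\cR_\nu(\cP(\bar\alpha,\delta))\le C\big\{\nu^{-1/2}+W^*(\delta)\big\}.
\]
The upper bound is attained by $\sum_i\bar H_S(X_i,Y_i)$ for any $S$ minimizing $W_S(\delta)$.
\end{theorem}

No hierarchy is required here. In this sense the device of conditioning on being unobserved is complete: whatever the pattern of errors, some subset $S$ gives an optimal estimator.

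\section{Sensitivity Analysis: Unrecorded Heterogeneity}

Now let capture also depend on an unrecorded variable $U$. In this section $X$ and $U$ may have any joint law. Write $\alpha_A(X,U)$ for the coefficients given $(X,U)$, and keep $\alpha_A(X)$ for those given $X$ alone. Assume that
\begin{equation}\label{eq:hidden}
|\alpha_A(X,U)-\bar\alpha_A(X)|\le\delta_A\le1\quad\text{and}\quad|\bar\alpha_A|\le M\qquad\text{for all }A ,
\end{equation}
for some functions $\bar\alpha_A$ that the analyst need not know.

\begin{theorem}\label{thm:hidden}\textbf{(Order of Partial Identification)}
The following hold with constants depending only on $K$ and $M$.
\begin{enumerate}
\item[(a)] Under \eqref{eq:hidden}, $|\alpha_A(X)-\bar\alpha_A(X)|\le CW_A(\delta)$ almost surely for every $A$. If $\bar\alpha_S\equiv0$, then $|\Psi_S(\QQ)-\psi^{-1}|\le CW_S(\delta)$.
\item[(b)] Let $\bar\PP$ be any law of $(X,Y)$ with coefficients $\bar\alpha$. There are two laws satisfying \eqref{eq:hidden} that have the same observed distribution as $\bar\PP$, and whose values of $\psi^{-1}$ differ by at least $cW^*(\delta)$.
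\item[(c)] If $\delta_A\ge\delta_{A'}$ whenever $A\subseteq A'$, then $W^*(\delta)=W_{[K]}(\delta)$. If also $\bar\alpha_{[K]}\equiv0$, then $\Psi_{[K]}$ has the smallest worst-case error of any function of $\QQ$, up to a constant.
\end{enumerate}
\end{theorem}

The sensitivity analysis of \citet{drk} asks the analyst for a bound on $|\alpha_S(X)|$. Part (a) derives the order of such a bound from assumptions about individual lists and low-order interactions. Part (b) shows that a perfect model fit cannot remove the resulting uncertainty.

As an illustration, let three lists be independent given a uniform sign $U$, each with capture probability $(1+zU)/2$, where $0<z<1$. Then $p_\emptyset=p_{[3]}=(1+3z^2)/8$, and the other six profiles have probability $(1-z^2)/8$. The formula with $S=\{1,2\}$ understates $p_\emptyset$ by $z^2/2$, while the formula with $S=[3]$ is exact. The exactness comes from symmetry, but part (a) guarantees an error of $O(z^3)$ for any heterogeneity of order $z$ in the main effects.

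\section{Inference for total population size}

Above the threshold, $\widehat n_S$ has the influence function of \citet{drk}. Their form of confidence interval therefore extends to much rougher coefficients. Let $\widehat\sigma^2$ be the positive part of $\sum_i\widehat H_i(\widehat H_i-1)$, summed over the observed units.

\begin{theorem}\label{thm:ci}
Under the assumptions of Theorem~\ref{thm:upper}, suppose that $\kappa(S)>d/2$. Then, as $n\to\infty$,
\[
\sup_{\PP\in\cP(\bm s)}\ \sup_{z\in\mathbb R}\ \big|\Pr(\widehat n_S-n\le z\widehat\sigma)-\Phi(z)\big|\to0 .
\]
Moreover $\widehat\sigma^2/n-\E_\PP\big[p_\emptyset(X)^2\sum_{y\subseteq S}p_y(X)^{-1}\big]\to0$ in probability, uniformly over $\cP(\bm s)$.
\end{theorem}

Thus $\widehat n_{[K]}\pm1.96\,\widehat\sigma$ is an asymptotic 95\% interval under every hierarchical $\bm s$ with $\kappa^*>d/2$, although no model has been selected.

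\section{Conclusions}

The value of many lists under heterogeneity is measured by how hard they are to cover with the terms of the log-linear model. Under the stated boundedness and hierarchy conditions, covers determine the minimax exponent, the root-$n$ threshold, the best use of black-box fits, and the order of the error from unrecorded traits. A quadratic remainder is the special case in which two terms suffice for a cover.

Several questions remain. Our H\"older bounds differ by a subpolynomial factor when $\kappa^*\le d/2$, so they do not decide whether the exact root-$n$ rate holds at equality. The lower bound uses rough covariate densities, and smooth densities may allow faster rates. We do not claim that the variance in Theorem~\ref{thm:ci} is the smallest possible when a smaller model is known. Finally, $K$ is fixed throughout, and the adaptive estimator has not been tuned or tested for small samples.

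\begin{thebibliography}{99}\small
\bibitem[Aronow and Lopatto(2026)]{aronow} Aronow, P.~M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
\bibitem[Balakrishnan et~al.(2023)]{bkw} Balakrishnan, S., Kennedy, E.~H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\bibitem[Binette and Steorts(2022)]{binette} Binette, O. and Steorts, R.~C. (2022). On the reliability of multiple systems estimation for the quantification of modern slavery. \emph{J. R. Stat. Soc. A}, 185.
\bibitem[Bonhomme et~al.(2024)]{bonhomme} Bonhomme, S., Jochmans, K., and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
\bibitem[Darroch et~al.(1993)]{darroch} Darroch, J.~N., Fienberg, S.~E., Glonek, G.~F.~V., and Junker, B.~W. (1993). A three-sample multiple-recapture approach to census population estimation with heterogeneous catchability. \emph{J. Amer. Statist. Assoc.}, 88.
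\bibitem[Das et~al.(2024)]{das} Das, M., Kennedy, E.~H., and Jewell, N.~P. (2024). Doubly robust capture-recapture methods for estimating population size. \emph{J. Amer. Statist. Assoc.}, 119. arXiv:2104.14091.
\bibitem[Dulce Rubio and Kennedy(2024)]{drk} Dulce Rubio, M. and Kennedy, E.~H. (2024). Population size estimation with many lists and heterogeneity: A conditional log-linear model among the unobserved. arXiv:2407.03539.
\bibitem[Dulce Rubio et~al.(2026)]{drkj} Dulce Rubio, M., Kennedy, E.~H., and Jewell, N.~P. (2026). Doubly robust machine learning for population size estimation with missing covariates: Application to Gaza conflict mortality. arXiv:2602.09911.
\bibitem[Fienberg(1972)]{fienberg} Fienberg, S.~E. (1972). The multiple recapture census for closed populations and incomplete $2^k$ contingency tables. \emph{Biometrika}, 59.
\bibitem[Hou and Li(2026)]{hou} Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.
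\bibitem[Koltchinskii and Li(2023)]{koltchinskii} Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint.
\bibitem[Kurtz(2013)]{kurtz} Kurtz, Z.~T. (2013). Local log-linear models for capture-recapture. arXiv:1302.0890.
\bibitem[Lipkovitz(2026)]{lipkovitz} Lipkovitz, R. (2026). Any-one robust treatment effect estimation with higher-order Neyman orthogonality. arXiv:2612.31778.
\bibitem[Mackey et~al.(2018)]{mackey} Mackey, L., Syrgkanis, V., and Zadik, I. (2018). Orthogonal machine learning: Power and limitations. \emph{ICML}.
\bibitem[Newey and Robins(2018)]{newey} Newey, W.~K. and Robins, J.~M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\bibitem[Park(2026)]{park} Park (2026). Work on the expected conditional covariance under rough design, as cited in \emph{Extrapolation beyond overlap: Minimax risk and model sensitivity}, arXiv:2612.45279.
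\bibitem[Robins et~al.(2008)]{robins08} Robins, J., Li, L., Tchetgen Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2.
\bibitem[Robins et~al.(2009)]{robins09} Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.}, 3.
\bibitem[Sekar and Deming(1949)]{sekar} Sekar, C.~C. and Deming, W.~E. (1949). On a method of estimating birth and death rates and the extent of registration. \emph{J. Amer. Statist. Assoc.}, 44.
\bibitem[van der Heijden et~al.(2012)]{heijden} van der Heijden, P.~G.~M., Whittaker, J., Cruyff, M., Bakker, B., and van der Vliet, R. (2012). People born in the Middle East but residing in the Netherlands: Invariant population size estimates and the role of active and passive covariates. \emph{Ann. Appl. Stat.}, 6.
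\bibitem[Wu and Yang(2019)]{wu} Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.}, 47.
\bibitem[You et~al.(2021)]{you} You, Y., van der Laan, M., Collender, P., et al. (2021). Estimation of population size based on capture recapture designs and evaluation of the estimation reliability. arXiv:2105.05373.
\bibitem[Zwane and van der Heijden(2004)]{zwane} Zwane, E. and van der Heijden, P.~G.~M. (2004). Semiparametric models for capture-recapture studies with covariates. \emph{Comput. Statist. Data Anal.}, 47.
\end{thebibliography}

\section*{Appendix}

\subsection*{A. Properties of covers}

We use two elementary facts. First, for every cover $\cC$ of $B$,
\begin{equation}\label{eq:submult}
\prod_{A\in\cC}W_A(\delta)\le W_B(\delta).
\end{equation}
Indeed, optimal covers of the members of $\cC$ together form a cover of $B$, and deleting repeated factors $\delta_{A'}\le1$ cannot decrease a product. Second, separating the covers of $A$ that contain $A$ itself gives
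\begin{equation}\label{eq:split}
g_A(u)=u_A\prod_{A'\subsetneq A}(1+u_{A'})+g_A^-(u),
\end{equation}
where $g_A^-$ is the sum over covers by proper subsets. By \eqref{eq:submult},
\begin{equation}\label{eq:induct}
|u_{A'}|\le CW_{A'}(\delta)\ \text{ for all }A'\subsetneq A\quad\Longrightarrow\quad|g_A^-(u)|\le C'W_A(\delta).
\end{equation}

\subsection*{B. Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
Expanding $\prod_{A\subseteq y}(1+u_A)$ gives one monomial for each family of nonempty subsets of $y$. Grouping the families by their union yields
\begin{equation}\label{eq:expand}
\prod_{A\subseteq y}(1+u_A)=\sum_{B\subseteq y}g_B(u).
\end{equation}
M\"obius inversion gives (i).

For (ii), take $a_\delta=0$ if $W^*(\delta)=0$. Otherwise let $\cC_B$ attain $W_B(\delta)$, with ties broken by a fixed rule, and put
\[
a_\delta(\xi)=2^{-K}\sum_{B\subseteq[K]}(-1)^{|B|}\frac{W^*(\delta)}{W_B(\delta)}\prod_{A\in\cC_B}\xi_A .
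\]
Each ratio is at most one, so $|a_\delta|\le1$. Products of signs over distinct families are orthonormal, and a family determines its union. With $u_A=\delta_A\xi_A$ we therefore have $\E[a_\delta(\xi)g_B(u)]=2^{-K}(-1)^{|B|}W^*(\delta)$. Sum over $B\subseteq y$ and use \eqref{eq:expand}.
\end{proof}

One construction gives the lower bounds of Theorems~\ref{thm:lower} and~\ref{thm:box}. Fix a smooth $\varphi:[0,1]^d\to[0,1]$ that vanishes near the boundary and equals one on $[1/4,3/4]^d$. Let $\varphi_I$ be its rescaled copy on a cube $I$, extended by zero. In the following lemma, $h$ and $R$ are free parameters.

\begin{lemma}\label{lem:lower}
Let $|\bar\alpha_A|\le M$, $\delta_A\in[0,1]$ and $0<\epsilon\le2^{-K}/10$. Let $R$ and $h^{-1}$ be positive integers with $\nu(4\nu h^d)^R\le1/40$. Suppose that $\cP$ contains every law with covariate density in $[1/2,2]$ and coefficients
\begin{equation}\label{eq:bumps}
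\alpha_A=\bar\alpha_A+\sum_I\log(1+\epsilon\,\delta_A\,\xi_{I,A}\,\varphi_I),\qquad \xi_{I,A}\in\{-1,0,1\},
\end{equation}
where $I$ ranges over the cubes of side $h$. Then $\cR_\nu(\cP)\ge c\{\nu^{-1/2}+e^{-CR}W^*(\delta)\}$ for $\nu\ge C$. The constants depend only on $K,d,M,\epsilon$.
\end{lemma}

\begin{proof}
We put priors on $(n,\PP)$ by generating the population as a Poisson process with intensity $\lambda(x,y)$. Given $\lambda$, this amounts to drawing a Poisson size $n$ and then $n$ independent units from the normalized intensity. All our intensities have total mass in $[5\nu/4,7\nu/4]$. Hence $n\in[\nu,2\nu]$ with probability at least $9/10$ for large $\nu$. Let $\bar p_y$ be the profile probabilities determined by $\bar\alpha$.

\emph{The parametric term.} Take $\lambda=\frac{3\nu}2\bar p_y(x)$. Then $n-N$ is independent of the data and is Poisson with mean of order $\nu$. Its atoms are at most $C\nu^{-1/2}$. So every estimator has $|\widehat n-n|\ge c\sqrt\nu$ with probability at least $1/2$, and $\cR_\nu\ge c\nu^{-1/2}$.

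\emph{Two priors.} Let $L_0,\dots,L_R$ be the Lagrange polynomials for the nodes $\theta_i=1+\epsilon i/R$. Put $Z=\sum_i|L_i'(0)|$ and $\tau_i=L_i'(0)/Z$. Differentiating the interpolation formula at zero gives
\begin{equation}\label{eq:tau}
\sum_i\tau_i\theta_i^j=Z^{-1}\one(j=1),\qquad0\le j\le R .
\end{equation}
Since $|L_i'(0)|\le R\,2^R(R/\epsilon)^R/\{i!(R-i)!\}$, we have $Z\le R(4e/\epsilon)^R\le e^{CR}$.

Independently on each cube $I$, draw an index $i$ with probability $|\tau_i|$ and independent uniform signs $\xi$. For $x\in I$ let $\delta(x)=\epsilon\varphi_I(x)\delta$. Under the prior labeled $\pm$, set
\[
\lambda(x,y)=\frac{3\nu}{2}\,\theta_i\,\big\{1\pm\epsilon\,\mathrm{sgn}(\tau_i)\,a_{\delta(x)}(\xi)\big\}\,\bar p_y(x)\prod_{A\subseteq y}\{1+\delta_A(x)\xi_A\}.
\]
The bound on $\epsilon$ gives $\sum_y\lambda(x,y)\in[5\nu/4,7\nu/4]$. The coefficients are of the form \eqref{eq:bumps}, so the normalized law belongs to $\cP$.

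Let $\lambda^\pm$ denote this intensity with $\theta_i$ and $\mathrm{sgn}(\tau_i)$ replaced by one. If a functional $F$ of the intensity on $I$ is homogeneous of degree $j$, then
\begin{equation}\label{eq:homog}
\E_+F-\E_-F=\Big(\sum_i\tau_i\theta_i^j\Big)\,\E_\xi\{F(\lambda^+)-F(\lambda^-)\}.
\end{equation}
In particular, by \eqref{eq:dual},
\begin{equation}\label{eq:first}
\E_+\lambda(x,y)-\E_-\lambda(x,y)=3\nu\,\epsilon\,2^{-K}Z^{-1}\,\bar p_\emptyset(x)\,W^*(\delta(x))\,\one(y=\emptyset).
\end{equation}

\emph{The data have nearly the same law.} Let $\Lambda=\sum_{y\ne\emptyset}\int_I\lambda$, so that $\Lambda\le b:=2\nu h^d\le1/2$. With respect to $\sum_k dz_1\cdots dz_k/k!$, the observed process on $I$ has density
\[
e^{-\Lambda}\prod_{l=1}^k\lambda(z_l)=\sum_{j\ge0}\frac{(-\Lambda)^j}{j!}\prod_{l=1}^k\lambda(z_l).
\]
The $(j,k)$ term is homogeneous of degree $j+k$ and has $L^1$ norm at most $b^{j+k}/(j!\,k!)$. Its expectation is the same under both priors whenever $j+k\le R$. For $j+k\ne1$ this follows from \eqref{eq:tau} and \eqref{eq:homog}. For $j+k=1$ it follows from \eqref{eq:first}, because only observed profiles enter. The total variation distance on one cube is therefore at most $\sum_{l>R}(2b)^l/l!\le(2b)^{R+1}$. By independence, the distance for the full data is at most
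\[
h^{-d}(2b)^{R+1}=4\nu(4\nu h^d)^R\le1/10 .
\]

\emph{The population sizes differ.} Integrate \eqref{eq:first} and use $W^*(\epsilon\delta)\ge\epsilon^{2^K}W^*(\delta)$ on the central part of each cube. This gives
\[
\Gamma:=\E_+n-\E_-n\ge c\,\nu\,e^{-CR}\,W^*(\delta).
\]
Also $\Var_\pm(n)\le2\nu+h^{-d}b^2\le3\nu$. If $\Gamma^2<480\nu$, the parametric bound already proves the lemma.

Otherwise, by Chebyshev's inequality, $n$ is within $\Gamma/4$ of its mean with probability at least $9/10$ under each prior. The test comparing $\widehat n$ with the midpoint of the two means has error probabilities summing to at least $9/10$. Thus the probabilities of $\{|\widehat n-n|\ge\Gamma/4,\ \nu\le n\le2\nu\}$ under the two priors sum to at least $1/2$. Hence $\cR_\nu\ge\Gamma/(32\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $R=\lceil\sqrt{\log\nu}\rceil$, and let $h^{-1}$ be the least integer with $h^{-d}\ge4\nu(40\nu)^{1/R}$. Then $h^d\ge\nu^{-1}e^{-C\sqrt{\log\nu}}$. Put $\bar\alpha=0$ and $\delta_A=h^{s_A}$, so that absent terms stay absent. For finite $s_A$, the derivatives of order $j$ of \eqref{eq:bumps} are bounded by $C_j\epsilon h^{s_A-j}$. The norm of order $s_A$ is therefore at most $C\epsilon$, which is at most $M$ for a small fixed $\epsilon$. Apply Lemma~\ref{lem:lower} with $W^*(\delta)=h^{\kappa^*}$.
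\end{proof}

For Theorem~\ref{thm:upper}, we first analyze Step 1 at the true moments. Define
\[
\eta_A=(-1)^{|A|}\sum_{A\subseteq A'\subseteq S}\alpha_{A'},\qquad A\subseteq S .
\]
Substituting $\one(A'\cap B=\emptyset)=1+\sum_{A\subseteq A'\cap B}(-1)^{|A|}$ in \eqref{eq:loglin} gives
\begin{equation}\label{eq:flip}
\mu_B=\mu_\emptyset\exp\Big\{\sum_{A\subseteq B}\eta_A\Big\}\qquad(B\subseteq S).
\end{equation}
Here $\eta_S=0$ and $c\le\mu_B\le C$. For $A\subsetneq S$ let
\[
\tilde s_A=\min\Big\{D+1,\ \min_{A\subseteq A'\subseteq S}s_{A'}\Big\},\qquad\delta_A=h^{\tilde s_A},
\]
and let $\delta_S=0$. Choose $s_0>0$ below all the $\tilde s_A$, so that $W_A(\delta)\le h^{s_0}$. With $\kappa'=\min\{\kappa(S),D+1\}$, we also have
\begin{equation}\label{eq:WS}
W_S(\delta)\le h^{\kappa'} .
\end{equation}
To see this, take a cover of $S$ by proper subsets. Either some member has $\tilde s_A=D+1$, or each member can be enlarged to a set $A'\subseteq S$ with $s_{A'}=\tilde s_A$. In the second case the enlarged sets still cover $S$, so $\sum\tilde s_A\ge\kappa(S)$.

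\begin{lemma}\label{lem:fit}
Under the assumptions of Theorem~\ref{thm:upper}, the following hold on every cube once $h\le c$.
\begin{enumerate}
\item[(a)] The equations \eqref{eq:fit} have a unique solution, and $u_A=e^{\eta_A}w_A-1$ satisfies $\sup_I|u_A|\le CW_A(\delta)$ for all $A\subsetneq S$.
\item[(b)] There is a constant $\rho>0$ such that, for $x\in I$, the maps $m'\mapsto w_A(x;m')$ are holomorphic on the complex polydisc $\|m'-m\|_\infty\le2\rho$ and satisfy $c\le|w_A|\le C$ there.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use induction on $|A|$. By \eqref{eq:flip}, \eqref{eq:cover} and \eqref{eq:split}, the sum inside \eqref{eq:fit} equals
\[
\mu_\emptyset\,g_A(u)=\omega_A\,(w_A-e^{-\eta_A})+\mu_\emptyset\,g_A^-(u),\qquad\omega_A=\mu_A\prod_{A'\subsetneq A}w_{A'} .
\]
The earlier errors are $O(h^{s_0})$, so $c\le\omega_A\le C$. The matrix $(\langle t^{\beta+\beta'}\omega_A\rangle)_{\beta,\beta'}$ of the system is therefore positive definite with bounded inverse.

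The function $e^{-\eta_A}$ has bounded H\"older norm of order $\tilde s_A$. Hence a polynomial $\pi_A$ of degree at most $D$ approximates it within $C\delta_A$ on $I$. Test \eqref{eq:fit} against $w_A-\pi_A$, and use \eqref{eq:induct} and $\delta_A\le W_A(\delta)$. This gives
\[
c\,\big\langle(w_A-\pi_A)^2\big\rangle\le C\,W_A(\delta)\,\big\langle|w_A-\pi_A|\big\rangle .
\]
All norms on polynomials in $t$ of degree at most $D$ are equivalent, so $\sup_I|w_A-\pi_A|\le CW_A(\delta)$. This proves (a).

(b) The entries of the system for $w_A$ are fixed polynomials in $m'$ and in the coefficients of the earlier $w_{A'}$. Suppose those coefficients are holomorphic and bounded on a polydisc of constant radius. By Cauchy's estimate they are Lipschitz on the polydisc of half that radius. After shrinking the radius by a constant factor, a Neumann series shows that the matrix for $w_A$ has a bounded holomorphic inverse. This completes the induction. Finally $w_A(x;m)\ge c$ by (a), so one more reduction of the radius gives the lower bound.
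\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $H=H_S$. Condition on a sufficiently large $N$, so that $Nh^d\asymp\log^3N$. We first analyze one assignment of the two halves.

\emph{The local target.} On a cube $I$ define
\[
G_I(m')=\sum_{\emptyset\ne y\subseteq S}(-1)^{|y|+1}\big\langle\mu_{S\setminus y}\,V_y(\cdot\,;m')\big\rangle .
\]
By Lemma~\ref{lem:fit}(b), $G_I$ and $V_y(x;\cdot)$ are holomorphic and bounded on the polydisc. Put $u_A'=e^{\eta_A}w_A(\cdot\,;m')-1$ for $A\subsetneq S$, put $u_S'=0$, and put $\Pi=\prod_{A\subsetneq S}w_A(\cdot\,;m')$. By \eqref{eq:flip},
\[
\mu_BV_{S\setminus B}=\frac{\mu_\emptyset}{\Pi}\prod_{A\subseteq B}(1+u_A')\qquad(B\subseteq S),
\]
where $V_\emptyset=1$. The cover identity now gives the exact formula
\begin{equation}\label{eq:G}
G_I(m')=\langle\mu_S\rangle-\big\langle\mu_\emptyset\,g_S(u')/\Pi\big\rangle .
\end{equation}
At $m'=m$, Lemma~\ref{lem:fit}(a), \eqref{eq:induct} and \eqref{eq:WS} yield
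\begin{equation}\label{eq:oracle}
|G_I(m)-\langle\mu_S\rangle|\le Ch^{\kappa'},\qquad|V_y(x;m)-v_y(x)|\le Ch^{s_0}.
\end{equation}
The second bound uses $v_y=\mu_S/\mu_{S\setminus y}=\exp(\sum_{A\subseteq S,\,A\cap y\neq\emptyset}\eta_A)$.

\emph{The folds.} Extend the training half to an infinite independent sample, so that the folds can always be filled. This changes the procedure with probability at most $e^{-cN}$. The vectors $\widehat m^{(j)}$ are then unbiased, and independent across both folds and cubes.

Let $e_N=C_1/\log N$. For a large constant $C_1$, Bernstein's inequality for Poisson sums and a union bound show that the event
\[
\mathcal E=\big\{\|\widehat m^{(0)}-m\|_1\le e_N\text{ on every cube}\big\}
\]
has probability at least $1-N^{-3}$. Condition on a realization of fold $0$ in $\mathcal E$, and write $\E_0$ for the conditional expectation. The $\Delta_j$ are independent, with mean $m-\widehat m^{(0)}$ and
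\[
\E_0\|\Delta_j\|_1^2\le C\{e_N^2+R/(Nh^d)\}\le Ce_N^2 .
\]

\emph{Taylor estimates.} Let $F$ be holomorphic and bounded by $C$ on the polydisc, and let $\widehat F$ be the sum \eqref{eq:taylor} with $F$ in place of $V_y(x;\cdot)$. Cauchy's estimates give
\[
\frac1{k!}\big|\nabla^kF(\widehat m^{(0)})[z_1,\dots,z_k]\big|\le C\rho^{-k}\prod_{j\le k}\|z_j\|_1 .
\]
By independence, $\E_0\widehat F$ is the Taylor polynomial of degree $R$ about $\widehat m^{(0)}$, evaluated at $m$. Also the $k$th term of $\widehat F$ has $L^2$ norm at most $C(Ce_N)^k$. Summing geometric series and using $R\ge\log N$, we obtain
\begin{align}
|\E_0\widehat F-F(m)|&\le C(e_N/\rho)^{R+1}\le N^{-1},\label{eq:Fbias}\\
\big\{\E_0|\widehat F-F(\widehat m^{(0)})|^2\big\}^{1/2}&\le Ce_N\|\nabla F(\widehat m^{(0)})\|_\infty+Ce_N^2.\label{eq:Fvar}
\end{align}

Take first $F=V_y(x;\cdot)$. Its gradient is bounded near $m$, and $h^{s_0}\le Ce_N$. So \eqref{eq:oracle} and \eqref{eq:Fvar} give
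\begin{equation}\label{eq:L2}
\sup_x\E_0\{\widehat v_y(x)-v_y(x)\}^2\le Ce_N^2 .
\end{equation}

Take next $F=G_I$. Since $u_S'=0$, every nonzero monomial of $g_S(u')$ has at least two factors. At $m'=\widehat m^{(0)}$ each factor is $O(e_N)$ and has bounded gradient. Differentiating \eqref{eq:G} gives $\|\nabla G_I(\widehat m^{(0)})\|_\infty\le Ce_N$. By \eqref{eq:Fvar}, the conditional variance of $\widehat G_I$ is at most $Ce_N^4$.

\emph{Summing over cubes.} Let $\widehat H$ be $H$ with the estimated weights. By linearity,
\[
\int(\widehat H-H)\,d\QQ=h^d\sum_I\big\{\widehat G_I-\langle\mu_S\rangle\big\}.
\]
The $h^{-d}$ summands are conditionally independent. With \eqref{eq:oracle} and \eqref{eq:Fbias}, it follows that
\[
\E_0\Big|\int(\widehat H-H)\,d\QQ\Big|\le C\big(h^{\kappa'}+N^{-1}+h^{d/2}e_N^2\big)\le C\big\{h^{\kappa'}+(N\log N)^{-1/2}\big\}.
\]
The evaluation half is independent of $\widehat H$. By \eqref{eq:L2}, the centered sum of $\widehat H-H$ over that half has mean absolute value at most $C\sqrt N\,e_N$. Therefore
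\begin{equation}\label{eq:half}
\E_0\Big|\sum_{i\in\text{evaluation half}}\{\widehat H_i-H(X_i,Y_i)\}\Big|\le CN\big\{h^{\kappa'}+(N\log N)^{-1/2}\big\}.
\end{equation}

\emph{Conclusion.} Add \eqref{eq:half} for the two assignments. The function $H$ is bounded and has $\QQ$-mean $\psi^{-1}\ge1+c$. By Hoeffding's inequality, $\sum_iH(X_i,Y_i)\in[N,N^2]$ except with probability $e^{-cN}$, and then projection can only reduce the distance to this sum. The exceptional events have total probability at most $CN^{-3}$, and the distance is at most $CN^2$ on them.

Next, $cn\le N\le n$ except with probability $e^{-cn}$, and the distance is always at most $Cn^2$. Since $D+1>d/2$, the term $h^{D+1}$ is absorbed by $(N\log N)^{-1/2}$. This proves \eqref{eq:linear}. The last claim follows because $H$ is bounded and $\E_\PP H=1$ by \eqref{eq:bias}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
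The rate statements follow from Theorems~\ref{thm:lower} and~\ref{thm:upper}. In case (a), intersect a cover of $[K]$ with $B$, and discard empty sets and repetitions. The result covers $B$ at no greater cost, so $\kappa(B)\le\kappa([K])$. In case (b), let $s$ be the common smoothness. A term that is present has $\kappa(A)=s$, and an absent one has $\kappa(A)\ge2s$. The maximum is thus attained at an absent term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
In \eqref{eq:bias} we have $|u_A|\le2\delta_A$, so the relative bias is at most $CW_S(\delta)$. Since $\bar H_S$ is bounded, the relative standard deviation is at most $Cn^{-1/2}$. For the lower bound, apply Lemma~\ref{lem:lower} with $R=1$, $\epsilon=2^{-K}/10$ and any sufficiently small $h$. The coefficients \eqref{eq:bumps} are within $\delta_A$ of $\bar\alpha_A$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
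(a) Fix $x$, and put $u_A=e^{\alpha_A(x,U)-\bar\alpha_A(x)}-1$ and $\tilde u_A=e^{\alpha_A(x)-\bar\alpha_A(x)}-1$. Computing $p_y(x)/p_\emptyset(x)$ in two ways gives
\[
\prod_{A\subseteq y}(1+\tilde u_A)=\E\Big[\prod_{A\subseteq y}(1+u_A)\ \Big|\ X=x,\ Y=\emptyset\Big].
\]
The right side lies in $[c,C]$. Taking logarithms and inverting shows that every $1+\tilde u_A$ lies in $[c,C]$ too. By \eqref{eq:cover},
\[
|g_A(\tilde u)|=\big|\E[g_A(u)\mid X=x,Y=\emptyset]\big|\le CW_A(\delta).
\]
Induction on $|A|$, using \eqref{eq:split} and \eqref{eq:induct}, gives $|\tilde u_A|\le CW_A(\delta)$. This proves the first claim. The second follows from the identity
\[
\Psi_S(\QQ)-\psi^{-1}=\psi^{-1}\,\E_\PP\Big[p_\emptyset(X)\big\{e^{(-1)^{|S|+1}\alpha_S(X)}-1\big\}\Big],
\]
which is \eqref{eq:Psi} combined with $\alpha_S=\sum_{y\subseteq S}(-1)^{|S|-|y|}\log p_y$.

(b) Let $U=\xi$. Define $\PP_\pm$ to have density, with respect to the product of $\bar\PP$ and the uniform law on signs, proportional to
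\[
\big\{1\pm\tfrac12a_{\delta/2}(\xi)\big\}\prod_{A\subseteq y}\big(1+\tfrac12\delta_A\xi_A\big).
\]
Both laws satisfy \eqref{eq:hidden}, since $|\log(1\pm\delta_A/2)|\le\delta_A$. By \eqref{eq:dual}, the average of this expression over $\xi$ is $1\pm\omega\one(y=\emptyset)$, where $\omega=2^{-K-1}W^*(\delta/2)\ge cW^*(\delta)$. Hence both observed distributions equal that of $\bar\PP$, and
\[
\psi_\pm^{-1}=1+(1\pm\omega)(1-\bar\psi)/\bar\psi,\qquad\bar\psi=\bar\PP(Y\ne\emptyset)\le1-c .
\]

(c) Intersecting a cover of $[K]$ with $B$ shows that $W_B(\delta)\ge W_{[K]}(\delta)$. Now combine (a) and (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ci}]
We have $H_S-1=-\sum_{y\subseteq S}(-1)^{|y|}\one(Y=y)v_y(X)$. This variable is bounded, has mean zero, and has variance
\[
\sigma^2=\E_\PP\Big[p_\emptyset(X)^2\sum_{y\subseteq S}p_y(X)^{-1}\Big]\in[c,C].
\]
The Berry--Esseen theorem applies uniformly to its sum over the $n$ units. Since $\kappa(S)>d/2$, \eqref{eq:linear} shows that $\widehat n_S-n$ differs from this sum by $o_p(\sqrt n)$, uniformly over the class.

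By \eqref{eq:L2}, $n^{-1}\sum_i\{\widehat H_i-H_S(X_i,Y_i)\}^2\to0$ in probability uniformly. Also $\E_\PP[H_S(H_S-1)]=\sigma^2$, and unobserved units contribute zero to $\sum_iH_S(H_S-1)$. The Cauchy--Schwarz and Chebyshev inequalities then give $\widehat\sigma^2/n-\sigma^2\to0$ in probability uniformly. Slutsky's theorem completes the proof.
\end{proof}

\end{document}
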